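# Convergence of the iterates of randomised Itoh–Abe methods for nonsmooth, nonconvex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised Itoh–Abe methods are derivative-free schemes that reproduce the energy dissipation of gradient flow. Riis, Ehrhardt, Quispel and Schönlieb proved that, for locally Lipschitz functions, their accumulation points are almost surely Clarke stationary. Convergence of the iterates themselves was left open. We prove that the whole sequence converges almost surely to a single Clarke stationary point, at a polynomial rate, for every coercive, locally Lipschitz function definable in a polynomially bounded o-minimal structure. This covers semialgebraic and subanalytic objectives, with no convexity or regularity assumption. The directions are uniform or normalised Gaussian, the steps are required not to jump over ridges, and the time steps may be chosen adaptively. Two semialgebraic counterexamples show that neither the assumption on the directions nor the one on the steps can be dropped. In particular, an arbitrarily small smooth perturbation of the uniform distribution can make the iterates diverge almost surely.

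## 1 Introduction

Let $V:\mathbb R^n\to\mathbb R$ be locally Lipschitz and coercive, and suppose that the problem
$$\min_{x\in\mathbb R^n}V(x)\tag{1.1}$$
is to be solved from values of $V$ alone. For this purpose Riis, Ehrhardt, Quispel and Schönlieb [23] introduced *randomised Itoh–Abe methods*. Their main theorem states that, if the search directions are drawn independently from a distribution of full support, then almost surely every accumulation point of the iterates is Clarke stationary. The limit set is connected, but the theorem allows it to be a continuum. The authors list convergence of the iterates for Kurdyka–Łojasiewicz (KL) functions as a problem for future work.

We show that the KL property alone does not give convergence, even for semialgebraic $V$. We then prove convergence for the standard choice of directions, using the reflection symmetry of their distribution.

### 1.1 Randomised Itoh–Abe methods

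Given a direction $d^k\in S^{n-1}$ and a time step $\tau_k\in[\tau_{\min},\tau_{\max}]\subset(0,\infty)$, the next iterate solves
$$x^{k+1}-x^k\in\mathbb R\,d^k,\qquad V(x^{k+1})-V(x^k)=-\frac1{\tau_k}\|x^{k+1}-x^k\|^2 .\tag{1.2}$$
In [23], a solution other than $x^k$ is selected whenever one exists. Summing (1.2) gives $\sum_k\|x^{k+1}-x^k\|^2\le\tau_{\max}(V(x^0)-\min V)$.

We fix $x^0$ and a filtration $(\mathcal F_k)$. The direction $d^k$ has law $\Xi$ and is independent of $\mathcal F_k$, while $d^k,\tau_k,x^{k+1}$ are $\mathcal F_{k+1}$-measurable. Thus $\tau_k$ may be chosen after $d^k$ has been seen, as it is in the solver of [23, Section 5].

Equation (1.2) may have several solutions, and we need to say which are allowed. Write $V'(x;d)$ for the one-sided directional derivative, which exists for all the functions studied below.

**Definition 1.1.** A step satisfying (1.2) is *local* if it has the following form. Let $e^k$ be the first of $d^k,-d^k$ with $V'(x^k;e^k)<0$. Then $x^{k+1}=x^k+t_ke^k$ with $t_k>0$, and $V\le V(x^k)$ on the segment $[x^k,x^{k+1}]$. If neither direction qualifies, then $x^{k+1}=x^k$.

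For instance, moving to the first solution on the descending side is a local step. For weakly convex $V$ and small $\tau_{\max}$, every step of the method of [23] is local (Lemma 3.1).

The usual KL argument proves that the iterates have finite length. That conclusion is false here.

**Example 1.2.** Let $V(x)=|x|$ on $\mathbb R$, $\tau_k=\tau$ and $0<|x^0|<\tau$. The iterates alternate in sign, and $h_k=|x^k|$ satisfies $h_k-h_{k+1}=(h_k+h_{k+1})^2/\tau$. Hence $h_k\to0$ and $1/h_{k+1}-1/h_k\to4/\tau$. So $h_k\sim\tau/(4k)$ and $\sum_k|x^{k+1}-x^k|=\infty$.

In higher dimensions the iterates bounce in the same way between the walls of a valley, and each bounce also moves them along the valley. Convergence therefore depends on cancellation between steps.

### 1.2 Related literature on convergence of iterates

For smooth functions, rates for Itoh–Abe methods are given in [13], including linear rates under the Polyak–Łojasiewicz inequality. For nonsmooth functions, the classical guarantees for direct search [4] and derivative-free line search [14] concern accumulation points, as in [23].

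Recent work strengthens these guarantees in other directions. Audet, Bouchet and Bourdin [3] add a covering step that makes refined points local solutions. Greenstein and Hallak [15] add a random exploration step that makes all accumulation points directionally stationary. Palmieri, Rinaldi and Shashaani [21] bound the expected time for a direct search method to reach a Goldstein stationary point. These results do not assert that the sequence converges.

Convergence of the whole sequence is normally derived from the KL inequality and a condition that ties the step to a gradient or subgradient [1, 2]; see [20] for obstacles in the nonsmooth case. Example 1.2 excludes this route. The closest result in spirit is due to Lai and Song [19]. They use Lipschitz stratifications to bound the diameter, rather than the length, of subgradient sequences, and obtain convergence for step sizes of order $1/k$; see also [8]. We share these two ideas. However, Itoh–Abe steps do not follow subgradients and their lengths are not prescribed, so the cancellation must have a different source.

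### 1.3 Contributions

Our main result, Theorem 3.9, replaces the limit set in [23] by a single point. For tame $V$, local steps and uniform or normalised Gaussian directions, almost surely
$$\|x^k-x^*\|=O(k^{-\gamma}),\qquad V(x^k)-V(x^*)=O(k^{-\beta})$$
for a Clarke stationary point $x^*$, some $\gamma>0$ and every $\beta<1/n$. To our knowledge, convergence of these iterates was not previously known for nonsmooth, nonconvex semialgebraic functions. Theorem 4.2 shows that it fails under the more general assumptions of [23].

Section 2 collects the results we quote from tame geometry. Section 3 proves the convergence theorem, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Tame functions

We write $\partial V$ for the Clarke subdifferential [9] and call $x$ *stationary* if $0\in\partial V(x)$. The uniform probability measure on $S^{n-1}$ is $\sigma$. We set $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.

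### 2.1 Definability

Fix a polynomially bounded o-minimal structure on the real field [11]. The word *definable* refers to this structure.

**Definition 2.1.** A function $V$ is *tame* if it is locally Lipschitz and coercive, and its restriction to each closed ball is definable.

Coercive, locally Lipschitz functions that are semialgebraic or subanalytic are tame, for the structure of globally subanalytic sets. We use definable choice, the monotonicity theorem and $C^1$ cell decomposition [11], together with the following facts.

- **(T1)** If $f:(0,a)\to\mathbb R$ is bounded and definable, then $hf'(h)\to0$ as $h\downarrow0$. Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $f$ unbounded.
- **(T2)** A definable function of one variable that does not eventually vanish is asymptotic to a multiple of a real power, both at $0^+$ and at $\infty$ [11].
- **(T3)** If $V$ is definable and locally Lipschitz, then $\partial V$ is definable and $V$ takes finitely many values on its stationary points [6]. Along an absolutely continuous curve $y$, at almost every time, $(V\circ y)'=\langle p,y'\rangle$ for all $p\in\partial V(y)$ [10, Theorem 5.8].

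### 2.2 Stratifications and extensions

A stratification of a closed set $X\subset\mathbb R^n$ provides closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$ such that $\mathring X^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. For $a\in\mathring X^j$, let $P_a$ be the orthogonal projection onto $T_a\mathring X^j$. A vector field $\xi$ is *tangent on* $Y\subset X$ if $P_a\xi(a)=\xi(a)$ for all $a\in Y$.

Given $a_0\in\mathring X^j$, list as $j_1>\dots>j_M$ the indices $0\le i<j$ with $\operatorname{dist}(a_0,X^{i-1})>\operatorname{dist}(a_0,X^i)$. Here the distance to $\emptyset$ is $\infty$. Let $a_m$ be a point of $X^{j_m}$ nearest to $a_0$. We call $(a_m)_{m=0}^M$ a *chain*, and put $r_m=\|a_0-a_m\|$ and $r_{M+1}=\infty$.

The next statement is a special case of the theorem of Halupczok and Yin [16, Theorem 1.3.5 and Definition 1.3.3(3), with $c=2$].

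**Proposition 2.2.** A definable family of closed $n$-dimensional subsets of $\mathbb R^n$ admits a definable family of stratifications and a single constant $C$ such that every chain satisfies
$$\|(I-P_{a_0})P_{a_1}\cdots P_{a_m}\|\le Cr_1/r_{m+1},\qquad 1\le m\le M,\tag{2.1}$$
$$\|(P_{a_0}-P_{a'})P_{a_1}\cdots P_{a_m}\|\le C\|a_0-a'\|/r_{m+1},\qquad 0\le m\le M,\tag{2.2}$$
for all $a'\in\mathring X^j$ with $\|a_0-a'\|\le r_1$.

**Proposition 2.3** (Kurdyka and Parusiński [18, Section 1])**.** A definable family of subsets of $\mathbb R^n$ can be partitioned into finitely many definable families whose fibres are quasi-convex with a constant $C=C(n)$. That is, any two points $a,a'$ of a fibre are joined in that fibre by a path of length at most $C\|a-a'\|$.

**Proposition 2.4** (Azagra, Le Gruyer and Mudarra [5, Theorem 3.4])**.** Let $\emptyset\ne E\subset\mathbb R^n$, and let $\nu:E\to\mathbb R^n$ satisfy
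$$\|\nu(a)-\nu(a')\|\le\Lambda\|a-a'\|,\qquad|\langle\nu(a),a'-a\rangle|\le\Lambda\|a-a'\|^2\qquad(a,a'\in E).\tag{2.3}$$
Put $M=5\Lambda$ and $g(x)=\inf_{a\in E}\{\langle\nu(a),x-a\rangle+\frac M2\|x-a\|^2\}+\frac M2\|x\|^2$. Then $G=\operatorname{conv}(g)-\frac M2\|\cdot\|^2$ has an $M$-Lipschitz gradient, and $G=0$, $\nabla G=\nu$ on $E$.

Here (2.3) implies condition $(W^{1,1})$ of [5], since $M/4\ge\Lambda+\Lambda^2/(4M)$. By Carathéodory's theorem, the formula for $G$ takes definable families to definable families.

## 3 Convergence of the iterates

We approximate each coordinate function by a test function whose gradient flow preserves the current sublevel set. Near the current iterate, that set is then almost symmetric under the reflection that reverses the gradient of the test function. The direction is equally likely to be reflected, so the test function has a very small mean increment. A martingale argument finishes the proof.

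### 3.1 Existence and stationarity

**Lemma 3.1.** Let $V$ be tame. A local step exists for every $x^k$, $d^k$ and $\tau_k$. If $V+\|\cdot\|^2/\tau_{\max}$ is strictly convex on a convex set containing $\{V\le V(x^0)\}$, then (1.2) has at most one solution other than $x^k$, and every step of the method of [23] is local.

*Proof.* For $e=\pm d^k$, let $\varphi(t)=V(x^k+te)-V(x^k)+t^2/\tau_k$. If $V'(x^k;e)<0$, then $\varphi$ is negative for small $t>0$ and tends to $\infty$. Its first positive zero gives a local step.

Under the convexity assumption, $\varphi$ is strictly convex on an interval containing all its zeros, so it has at most one zero besides $0$. If that zero is positive, then $V'(x^k;e)<0$, and it is the zero just constructed. ∎

The next lemma is the main theorem of [23], in a form that also covers local steps. The argument is theirs.

**Lemma 3.2.** Let $V$ be tame and let $\Xi$ have full support. Suppose that (1.2) holds and that $x^{k+1}\neq x^k$ whenever $V'(x^k;d^k)<0$. Then almost surely every accumulation point is stationary.

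*Proof.* A nonstationary point has an open neighbourhood $B$ with the following property. There are $\varepsilon>0$ and a nonempty open set $O\subset S^{n-1}$ such that $s\mapsto V(x+sd)+\varepsilon s$ is nonincreasing on $[-\varepsilon,\varepsilon]$ for all $x\in B$, $d\in O$.

If $x^k\in B$ and $d^k\in O$, then (1.2) forces a step of length at least $\varepsilon(1\wedge\tau_{\min})$. This can happen only finitely often. Since $\Xi(O)>0$, the conditional Borel–Cantelli lemma shows that $B$ is almost surely visited finitely often. Countably many such sets $B$ cover the nonstationary points. ∎

### 3.2 Sensitivity of the step length

In Sections 3.2–3.4, $V$ is definable, coercive and $L$-Lipschitz on $\mathbb R^n$, with $L\ge1$, and takes the value $0$. We study points at levels $h\in(0,h_0)$, where $h_0<1$ will be decreased finitely many times. The letter $C$ denotes constants that depend only on $V$, $\tau_{\min}$ and $\tau_{\max}$.

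We first show that $V$ decreases under contraction towards a suitable nearby point, as a convex function would. The proof differentiates along a worst-case definable curve, a device familiar from Kurdyka's proof of the KL inequality [17].

**Lemma 3.3.** There are $h_0>0$ and a rational $\delta\in(0,\frac12]$ with the following property. If $h=V(x)\in(0,h_0)$, then there is $b\in\mathbb R^n$ with $\|b\|\le h^\delta$ such that
$$V\Big(x+\frac{v+\mu b}{1+\mu}\Big)-h\le\frac{V(x+v)-h-\mu h/2}{1+\mu}\tag{3.1}$$
whenever $\mu\ge0$ and $\|v\|+\mu\|b\|\le h^{1-\delta}$.

*Proof.* Call $K\ge1$ *admissible at* $x$ if there is $b$ with $\|b\|\le1/K$ and
$$\langle p,y-x-b\rangle\ge V(y)-\tfrac12V(x)\quad\text{whenever }\|y-x\|\le KV(x),\ p\in\partial V(y).\tag{3.2}$$
We claim that each $K$ is admissible at all points where $V$ is positive and sufficiently small.

Otherwise, definable choice gives a bounded definable curve $x(h)$, defined for small $h>0$, with $V(x(h))=h$ and along which $K$ is not admissible. Put $b(h)=-hx'(h)$. This tends to $0$ by (T1). So for small $h$ there are definable $y(h)=x(h)+hu(h)$ and $p(h)\in\partial V(y(h))$ that violate (3.2), with $\|u\|\le K$.

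Write $V(y(h))=hg(h)$, so that $|g|\le1+LK$. We have $y-x-b=hy'-h^2u'$. By (T3) and (T1), for almost all small $h$,
$$\langle p,y-x-b\rangle=h(hg)'-h^2\langle p,u'\rangle=V(y)+h^2g'-h^2\langle p,u'\rangle=V(y)+o(h).$$
This contradicts the violation of (3.2) and proves the claim.

Let $h_K$ be the largest $a\in(0,1]$ such that $K$ is admissible on $\{0<V<a\}$. It is definable in $K$, so by (T2) there is an integer $m\ge1$ with $h_K\ge K^{-m}$ for large $K$. Set $\delta=1/(m+1)$. Then $K=h^{-\delta}$ is admissible at $x$ whenever $h=V(x)>0$ is small.

Take the corresponding $b$ and let $y_\mu=x+(v+\mu b)/(1+\mu)$. Its derivative in $\mu$ is $-(y_\mu-x-b)/(1+\mu)$. By (3.2) and (T3), the function $(1+\mu)(V(y_\mu)-h/2)$ is nonincreasing on the stated range of $\mu$. This gives (3.1). ∎

Fix $x$ with $h=V(x)\in(0,h_0)$. Let $D=\{d\in S^{n-1}:V'(x;d)<0\}$, and for $a\in\mathbb R$ define
$$T_a(d)=\sup\{t\ge0: V(x+sd)<h+as^2\text{ for all }s\in(0,t)\}.$$
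This quantity is nondecreasing in $a$ and positive on $D$. We show that, on average, it depends little on $a$.

**Lemma 3.4.** Let $c\ge1$, $\rho=h^{1-\delta}/(80c)$ and $\bar T_a=T_a\wedge\rho$. Then $\sigma(\{T_c>0\}\setminus D)=0$, and
$$\int(\bar T_c-\bar T_{-c})\,d\sigma\le\frac{C}{\rho}\int\bar T_{-c}^{\,2}\,d\sigma ,\tag{3.3}$$
where $C$ depends only on $n$.

*Proof.* Fix $t\in(0,\rho]$, and put $\lambda=10ct/h$ and $\omega=t/(8\rho)=10cth^{\delta-1}\le\frac18$. Then $\lambda\|b\|\le\omega$. Also $\lambda t\le\omega$, because $t\le h^{1-\delta}\le h^\delta$. The map
$$\Psi(d)=\frac{d+\lambda b}{\|d+\lambda b\|}$$
is a diffeomorphism of the sphere, with Jacobian
$$\frac{\langle d,d+\lambda b\rangle}{\|d+\lambda b\|^n}\ge\frac{1-\omega}{(1+\omega)^n}.$$

Suppose $T_c(d)\ge t$. For $0<s<t$, apply (3.1) with $v=sd$ and $\mu=\lambda s$. This is allowed, since $\|v\|+\mu\|b\|\le2\rho$. Writing $\tilde s=s\|d+\lambda b\|/(1+\lambda s)$, we obtain
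$$V(x+\tilde s\Psi(d))-h<\frac{cs^2-5cts}{1+\lambda s}\le-\frac{4cts}{1+\lambda s}\le-\max\{c\tilde s^2,\,2ct\tilde s\}.$$
Hence $\Psi(d)\in D$ and
$$T_{-c}(\Psi(d))\ge t\,\frac{1-\omega}{1+\omega}\ge q(t):=t-\frac{t^2}{4\rho}.$$
The Jacobian bound now gives
$$\sigma(T_c\ge t)\le(1+Ct/\rho)\,\sigma\big(D\cap\{T_{-c}\ge q(t)\}\big).$$

Letting $t\downarrow0$ proves the first assertion. For the second, integrate over $t\in(0,\rho)$ and substitute $q=q(t)$. Since $3t/4\le q\le t$ and $1/q'\le1+t/\rho$,
$$\int\bar T_c\,d\sigma\le\int_0^\rho(1+Cq/\rho)\,\sigma(T_{-c}\ge q)\,dq=\int\bar T_{-c}\,d\sigma+\frac C{2\rho}\int\bar T_{-c}^{\,2}\,d\sigma.\qquad∎$$

### 3.3 Test functions

The sets $A_h=\{V\le h\}$, $0<h<1$, form a definable family of compact $n$-dimensional sets. We stratify them by Proposition 2.2 and omit $h$ from the notation $X^j$. The first lemma is the standard way of using Mostowski's conditions (2.1)–(2.2); see [22]. We include the proof to make the uniformity in $h$ explicit.

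**Lemma 3.5.** If $\xi:\mathbb R^n\to\mathbb R^n$ is $\Lambda$-Lipschitz and tangent on $X^{j-1}$, then $\nu(a)=(I-P_a)\xi(a)$ is $C\Lambda$-Lipschitz on $X^j$.

*Proof.* As $\nu=0$ on $X^{j-1}$, it suffices to compare $a_0\in\mathring X^j$ with $a'\in X^j$. Take a chain from $a_0$, and put $Q_0=I$ and $Q_m=P_{a_1}\cdots P_{a_m}$. By tangency,
$$\xi(a_0)=\sum_{m<M}Q_m\big(\xi(a_m)-\xi(a_{m+1})\big)+Q_M\xi(a_M),$$
and $\|\xi(a_m)-\xi(a_{m+1})\|\le2\Lambda r_{m+1}$.

If $\|a_0-a'\|<r_1=\operatorname{dist}(a_0,X^{j-1})$, then $a'\in\mathring X^j$. By (2.2), $\|(P_{a_0}-P_{a'})\xi(a_0)\|\le C\Lambda\|a_0-a'\|$, where the last term of the expansion contributes nothing because $r_{M+1}=\infty$. The required bound follows.

Otherwise $X^{j-1}\neq\emptyset$, and the same expansion with (2.1) gives $\|\nu(a)\|\le C\Lambda\operatorname{dist}(a,X^{j-1})$ on $X^j$. Both $a_0$ and $a'$ lie within $2\|a_0-a'\|$ of $X^{j-1}$, so the bound follows again. ∎

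Approximation by functions with gradients tangent to a stratification was studied by Drusvyatskiy and Larsson [12]. We need such functions with second-order bounds and with control of their dependence on $h$.

**Lemma 3.6.** Let $\ell$ be a coordinate function. For all sufficiently small $\kappa\in(0,\delta/2]$, there are $h_0>0$ and $C^1$ functions $F_h:\mathbb R^n\to\mathbb R$, $0\le h<h_0$, with $F_0=\ell$, such that:

1. for $h>0$, $\|\nabla F_h\|\le C$ and $\nabla F_h$ is $Ch^{-\delta/2}$-Lipschitz;
2. for $h>0$, the flow of $\nabla F_h$ preserves $A_h$, forwards and backwards in time;
3. $|F_h(y)-F_{h'}(y)|\le h^\kappa-h'^\kappa$ for $0\le h'\le h<h_0$ and $V(y)\le1$.

*Proof. Construction.* Put $r=h^{\delta/2}$. Apply Proposition 2.3 to each family $\mathring X^j$. This partitions $A_h$ into quasi-convex pieces $Z_1,\dots,Z_N$, listed by increasing $j$, with $N$ independent of $h$. Let $Y_i=Z_1\cup\dots\cup Z_i$ and $Y_0=\emptyset$. Starting from $F^0=\ell$, we construct definable families $F^i$ such that
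$$|F^i-\ell|\le Cr,\quad\|\nabla F^i\|\le C,\quad\operatorname{Lip}(\nabla F^i)\le C/r,\quad\nabla F^i\text{ is tangent on }Y_i.\tag{3.4}$$

Suppose that $F^{i-1}$ is given and $Z_i\subset\mathring X^j$, so that $X^{j-1}\subset Y_{i-1}\subset Y_i\subset X^j$. Define $\nu(a)=(I-P_a)\nabla F^{i-1}(a)$ on $Y_i$, and extend it by zero to
$$E=Y_i\cup\{a:\operatorname{dist}(a,Y_i)\ge r\}.$$
Then $\|\nu\|\le C$ and $\nu=0$ off $Z_i$. By Lemma 3.5, $\nu$ is $C/r$-Lipschitz on $E$.

We check the second inequality in (2.3). It follows from the first if $\nu(a)=0$ or $\nu(a')=0$. Otherwise $a,a'\in Z_i$, and we join them in $Z_i$ by a unit-speed path $\pi$ of length at most $C\|a-a'\|$. Since $\nu(\pi(s))$ is orthogonal to $\pi'(s)$ almost everywhere,
$$|\langle\nu(a),a'-a\rangle|=\Big|\int\langle\nu(a)-\nu(\pi(s)),\pi'(s)\rangle\,ds\Big|\le\frac Cr\|a-a'\|^2 .$$

Let $G$ be given by Proposition 2.4. Every point is within $r$ of $E$, so $\|\nabla G\|\le C$ and $|G|\le Cr$. Thus $F^i=F^{i-1}-G$ satisfies (3.4).

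Set $F_h=F^N$, which has property 1. At every point of the closed set $A_h$, the Lipschitz fields $\pm\nabla F_h$ are tangent to a submanifold contained in $A_h$. Property 2 follows from Nagumo's invariance theorem [7].

*Dependence on $h$.* Write $F(h,y)=F_h(y)$, and let $B$ be an open ball containing $\{V\le1\}$. Let $U\subset(0,1)\times B$ be the open set of points near which $F$ is $C^1$. Its complement is definable and has dimension at most $n$. So the fibre $U_h$ is dense in $B$ for all small $h$. As the $F_h$ are uniformly Lipschitz, $F(\cdot,y)$ is continuous at these $h$ for every $y\in B$.

Put $m(h)=\sup_{y\in U_h}|\partial_hF(h,y)|$. Choose a definable curve $y(h)\in U_h$ with $|\partial_hF(h,y(h))|\ge\frac12m(h)\wedge\frac1h$. Both $y(h)$ and $F(h,y(h))$ are bounded, so (T1) gives
$$h\,\partial_hF(h,y(h))=h\frac{d}{dh}\big[F(h,y(h))\big]-\langle\nabla F_h(y(h)),hy'(h)\rangle\to0 .$$
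Hence $hm(h)\to0$. By (T2), for each small $\kappa>0$ there is $h_0$ such that $m(h)\le\kappa h^{\kappa-1}$ on $(0,h_0)$.

For a dense set of $y\in B$, all but finitely many points of $(0,h_0)\times\{y\}$ lie in $U$. Integration in $h$ proves property 3 for these $y$ and $h'>0$. It extends to all $y$ by continuity, and to $h'=0$ by (3.4). ∎

### 3.4 Drift estimate

Consider one local step from a fixed point $x$ with $h=V(x)\in(0,h_0)$. The direction $d$ has law $\sigma$, the time step $\tau$ may be random, and the new point is $x^+=x+te$. We set $t=0$ and $e=0$ if there is no move.

To deal with steps that pass below level $0$, put $\tilde t=t\wedge\sqrt{\tau h}$. Then
$$\tilde t^{\,2}=\tau\,\big(h-V(x^+)_+\big).\tag{3.5}$$

**Lemma 3.7.** $\big|\mathbb E\langle\nabla F_h(x),\tilde te\rangle\big|\le Ch^{\delta/2-1}\,\mathbb E\,\tilde t^{\,2}$.

*Proof.* Write $\xi=\nabla F_h$. We may assume $\xi(x)\ne0$. Set
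$$u=\frac{\xi(x)}{\|\xi(x)\|},\qquad R=I-2uu^T,\qquad\Lambda=\frac{\operatorname{Lip}(\xi)}{\|\xi(x)\|}.$$

*Approximate symmetry.* We claim that
$$V(x+v)\le h\quad\Longrightarrow\quad V(x+Rv)\le h+4L\Lambda\|v\|^2 .\tag{3.6}$$
If $4\Lambda\|v\|\ge1$, this follows from Lipschitz continuity of $V$. Otherwise, solve $y'=\xi(y)/\|\xi(x)\|$ with $y(0)=x+v$, for times $s$ between $0$ and $s_*=-2\langle u,v\rangle$. On this interval $\|v+su\|\le\|v\|$. So the maximum $\epsilon$ of $\|y(s)-x-v-su\|$ satisfies
$$\epsilon\le2\Lambda\|v\|(\|v\|+\epsilon),$$
and therefore $\epsilon\le4\Lambda\|v\|^2$. Since $v+s_*u=Rv$, and $y(s_*)\in A_h$ by Lemma 3.6, (3.6) follows.

Apply Lemma 3.4 with $c=\max\{1,1/\tau_{\min}\}+4L\Lambda$. By (3.6),
$$T_0(Rd)\le T_c(d)\qquad\text{for all }d\in S^{n-1}.\tag{3.7}$$
In particular $RD\subset\{T_c>0\}$. As $R$ preserves $\sigma$, Lemma 3.4 shows that $RD=D$ up to a null set. On the sphere, $e$ has density
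$$\chi(e)=\mathbf 1_D(e)\big(2-\mathbf 1_D(-e)\big)$$
with respect to $\sigma$. Thus $\mathbf 1_D\le\chi\le2$, and $\chi\circ R=\chi$ almost everywhere.

*Comparison with a reference step.* Suppose a move is made. Then $V(x+te)\ge h-ct^2$, and $V\le h$ on $[x,x^+]$. Hence
$$T_{-c}(e)\le t\le T_c(e).$$
Moreover $\rho\le\sqrt{\tau_{\min}h}$, so $\tilde t\wedge\rho=t\wedge\rho$. Since $\bar T_{-c}$ vanishes almost everywhere off $D$, (3.3) yields
$$J:=\int(\bar T_c-\bar T_{-c})\,d\sigma\le\frac C\rho\,\mathbb E\,\tilde t^{\,2}.$$
Both $t\wedge\rho$ and $\bar T_0(e)$ lie in $[\bar T_{-c}(e),\bar T_c(e)]$, and $(\tilde t-\rho)_+\le\tilde t^{\,2}/\rho$. Consequently
$$\Big|\mathbb E\langle u,\tilde te\rangle-\int\bar T_0(e)\langle u,e\rangle\chi(e)\,d\sigma(e)\Big|\le\frac1\rho\mathbb E\,\tilde t^{\,2}+2J .$$

*Cancellation.* The substitution $e\mapsto Re$ preserves $\chi\,d\sigma$ and changes the sign of $\langle u,e\rangle$. The functions $\bar T_0\circ R$ and $\bar T_0$ have equal integrals. So, by (3.7),
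$$\Big|\int\bar T_0\langle u,e\rangle\chi\,d\sigma\Big|\le\int|\bar T_0\circ R-\bar T_0|\,d\sigma=2\int(\bar T_0\circ R-\bar T_0)_+\,d\sigma\le2J .$$

Altogether $|\mathbb E\langle u,\tilde te\rangle|\le Cch^{\delta-1}\mathbb E\,\tilde t^{\,2}$. Multiply by $\|\xi(x)\|$, and note that $c\|\xi(x)\|\le Ch^{-\delta/2}$ by Lemma 3.6. ∎

The rates come from a lower bound on the dissipation.

**Lemma 3.8.** $\mathbb E\,\tilde t^{\,2}\ge h^{n+1}/C$.

*Proof.* Taking $v=0$ and small $\mu$ in (3.1) shows that $\|b\|\ge h/(2L)$. Let $\|a\|\le h/(4L)$, so that $\frac12\|b\|\le\|a+b\|\le2$, and put $d=(a+b)/\|a+b\|$.

For $0<s\le h/(8L)$, define $\mu\in(0,1]$ by $s=\mu\|a+b\|/(1+\mu)$. Then $\mu(\|a\|+\|b\|)\le6s\le h$. So (3.1) applies with $v=\mu a$ and gives
$$V(x+sd)-h\le-\frac{\mu h}{4(1+\mu)}\le-\frac{hs}8 .$$
For such $d$ we have $e=d$ and $t\ge\frac h8(L^{-1}\wedge\tau_{\min})$, whence $\tilde t\ge h/C$. Since $\|b\|\le1$, these directions contain a cap of angular radius $h/(4L)$. Its measure is at least $h^{n-1}/C$. ∎

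### 3.5 Convergence result

**Theorem 3.9.** Let $V$ be tame. Let $\Xi$ be the uniform distribution on $S^{n-1}$ or, more generally, the law of $g/\|g\|$ for a centred Gaussian vector $g$ with nonsingular covariance. Suppose that the iterates satisfy (1.2) with local steps.

Then almost surely $(x^k)$ converges to a Clarke stationary point $x^*$. Moreover, there is a nonrandom $\gamma>0$ such that, almost surely,
$$\|x^k-x^*\|=O(k^{-\gamma})\qquad\text{and}\qquad V(x^k)-V(x^*)=O(k^{-\beta})\quad\text{for every }\beta<1/n.$$

*Proof. Reductions.* Write $g=Ag_0$ with $g_0$ standard Gaussian and $A$ invertible. The points $A^{-1}x^k$ are generated by local steps for $V\circ A$, with uniform directions $\tilde d^k$ and time steps $\tau_k/\|A\tilde d^k\|^2$. These time steps again lie between positive constants, so we may assume $\Xi=\sigma$.

Choose a closed ball $\bar B$ whose interior contains $\{V\le V(x^0)\}$. Replace $V$ by $V(\operatorname{proj}_{\bar B}x)+\operatorname{dist}(x,\bar B)$. This function is definable, coercive and globally Lipschitz. It agrees with $V$ near the set that contains all iterates and the segments between them.

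By Lemma 3.2 and (T3), $\lim_kV(x^k)$ almost surely belongs to a fixed finite set of values of $V$. We treat these values one at a time. After subtracting a constant, the value under consideration is $0$.

Choose $\kappa$ and $h_0$ so that Sections 3.2–3.4 apply to all $n$ coordinate functions. It suffices to prove the assertions, for each $m\in\mathbb N$, on the event
$$\mathcal E=\{V(x^m)<h_0,\ \lim\nolimits_kV(x^k)=0\}.$$

*Function values.* For $k\ge m$, put $H_k=V(x^k)_+\mathbf 1_{\{V(x^m)<h_0\}}$. This process is adapted and nonincreasing. Define $\tilde t_k$ as in Section 3.4 when $H_k>0$, and let $\tilde t_k=0$ otherwise. By (3.5),
$$\tilde t_k^{\,2}=\tau_k(H_k-H_{k+1}).$$
Lemma 3.8, applied conditionally on $\mathcal F_k$, and Jensen's inequality give $\mathbb EH_{k+1}\le\mathbb EH_k-(\mathbb EH_k)^{n+1}/C$. Therefore
$$\mathbb EH_k=O(k^{-1/n}).\tag{3.8}$$

*Martingale estimate.* Fix a coordinate function $\ell$ and put $I_k=\langle\nabla F_{H_k}(x^k),\tilde t_ke^k\rangle$. When $H_k>0$, concavity gives
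$$H_k^{\kappa-1}(H_k-H_{k+1})\le\kappa^{-1}(H_k^\kappa-H_{k+1}^\kappa).\tag{3.9}$$
As $\kappa\le\delta/2$, Lemma 3.7 implies
$$\big|\mathbb E[I_k\mid\mathcal F_k]\big|\le C\,\mathbb E[H_k^\kappa-H_{k+1}^\kappa\mid\mathcal F_k].$$
Also $I_k^2\le C(H_k-H_{k+1})$. Both bounds telescope in expectation. Let $W_k=\sup_{l\ge k}|\sum_{j=k}^lI_j|$. Doob's inequality for the martingale with increments $I_j-\mathbb E[I_j\mid\mathcal F_j]$ gives
$$\mathbb EW_k\le C\,\mathbb EH_k^\kappa+C(\mathbb EH_k)^{1/2}\le C(\mathbb EH_k)^\kappa .\tag{3.10}$$

*Diameter of the tail.* On $\mathcal E$ we have $H_k=V(x^k)$ and $\tilde t_ke^k=x^{k+1}-x^k$ for all $k\ge m$. If some $H_k$ vanishes, the sequence is constant from then on. Taylor's formula, Lemma 3.6, the inequality $h^{-\delta/2}\le h^{\kappa-1}$ and (3.9) show that, on $\mathcal E$,
$$|F_{H_{k+1}}(x^{k+1})-F_{H_k}(x^k)-I_k|\le C(H_k^\kappa-H_{k+1}^\kappa).$$
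Moreover $|F_{H_k}(x^k)-\ell(x^k)|\le H_k^\kappa$. Summing, we find
$$\sup_{l\ge k}|\ell(x^l)-\ell(x^k)|\le W_k+CH_k^\kappa\qquad\text{on }\mathcal E .$$
Let $\Theta_k=\mathbf 1_{\mathcal E}\operatorname{diam}\{x^l:l\ge k\}$. Adding over the coordinates and using (3.8) and (3.10), we obtain $\mathbb E\Theta_k=O(k^{-\kappa/n})$.

For $0<\gamma<\kappa/n$, the series $\sum_{2^i\ge m}2^{i\gamma}\Theta_{2^i}$ has finite expectation. Since $\Theta_k$ is nonincreasing, $\Theta_k=O(k^{-\gamma})$ almost surely. So $(x^k)$ converges at this rate on $\mathcal E$, and its limit is stationary by Lemma 3.2. The same dyadic argument applied to (3.8) gives the rate for the values. Finally, take the smallest $\gamma$ over the finitely many possible limiting values. ∎

By Example 1.2, the threshold $1/n$ is sharp for $n=1$. We do not know whether it is sharp in higher dimensions.

## 4 Necessity of the assumptions on directions and steps

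We construct two semialgebraic functions on $\mathbb R^3$ for which the iterates drift along a circle of minimisers. Put
$$z(x)=\tfrac12(x_1^2+x_2^2-1)+ix_3\in\mathbb C,\qquad\Gamma=\{z=0\}.$$
Throughout this section we assume the following.

- $V$ is tame, $\frac12|z|\le V\le3|z|$, and the only stationary points near $\Gamma$ lie on $\Gamma$.
- The time step $\tau$ is constant, and $\Xi$ has a positive, bounded density.
- The step $\Delta(x,d)=td$ is a fixed measurable selection of a solution of (1.2), nonzero whenever possible, as in [23].

### 4.1 A criterion for divergence

Let $x\notin\Gamma$ be close to $\Gamma$, and put $r=|z(x)|$. By (1.2), $t^2\le Cr$ and $|z(x+td)|\le Cr$. Since $z$ is quadratic, it follows that $|t|\,|Dz(x)d|\le Cr$. The map $Dz$ has rank two near $\Gamma$, so $\mathbb P(|Dz(x)d|\le a)\le Ca^2$. Hence
$$t^2\le Cr,\qquad\mathbb P(|t|\ge a)\le Cr^2/a^2\quad(a>0).\tag{4.1}$$
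In particular, the variables $t/r$ are uniformly integrable, and $\mathbb Et^2\le Cr^2\log(1/r)$.

**Lemma 4.1.** Suppose that for every $x^*\in\Gamma$ there is a linear function $\ell$ with
$$\liminf_{x\to x^*,\ x\notin\Gamma}\frac{\mathbb E\,\ell(\Delta(x,d))}{|z(x)|}>0.\tag{4.2}$$
If $V(x^0)>0$ is sufficiently small, then almost surely $(x^k)$ does not converge.

*Proof.* Let $h_k=V(x^k)$. Almost surely $h_k\to0$, by Lemma 3.2. Almost surely $h_k>0$ for all $k$, since almost every line through a point off $\Gamma$ misses $\Gamma$. By (4.1),
$$\mathbb P(h_{k+1}<h_k/2\mid\mathcal F_k)\le Ch_k,\qquad\mathbb E\Big[\frac{h_k-h_{k+1}}{h_k\log(1/h_k)}\Bigm|\mathcal F_k\Big]\le Ch_k .$$
Almost surely on the event $\sum h_k<\infty$, we therefore have $h_{k+1}\ge h_k/2$ eventually, and the series $\sum(h_k-h_{k+1})/(h_k\log(1/h_k))$ converges. Together these make $\log\log(1/h_k)$ bounded, contradicting $h_k\to0$. Thus $\sum h_k=\infty$ almost surely.

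The martingale $x^k-\sum_{j<k}\mathbb E[x^{j+1}-x^j\mid\mathcal F_j]$ is bounded in $L^2$, so it converges almost surely. If $x^k\to x^*$, then $x^*\in\Gamma$ and the series of conditional means converges. This contradicts (4.2) and $\sum h_k=\infty$. ∎

### 4.2 Two counterexamples

**Theorem 4.2.** In each of the following settings there are a coercive, locally Lipschitz, semialgebraic $V:\mathbb R^3\to\mathbb R$, a constant time step and a nonempty open set of starting points for which the iterates almost surely do not converge.

1. Equation (1.2) has at most one solution other than $x^k$, and all steps are local. The law $\Xi$ has density $1+\varepsilon d_1d_3^2(d_2+d_3)$ with respect to $\sigma$, where $\varepsilon>0$ is any sufficiently small number.
2. The law $\Xi$ is uniform, and the solution of (1.2) is selected by a suitable rule that permits nonlocal steps.

*Proof.* At $x^*=(\cos\theta,\sin\theta,0)$, let
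$$u=(-\sin\theta,\cos\theta,0),\qquad v_\phi=\cos\phi\;x^*+\sin\phi\;(0,0,1).$$
Write $d=\sin\psi\;u+\cos\psi\;v_\phi$ with $|\psi|<\pi/2$, and put $w=e^{i\phi}$. Then $d\sigma=\cos\psi\,d\psi\,d\phi/(4\pi)$ and $Dz(x^*)d=w\cos\psi$.

It suffices to check (4.2) along sequences $x\to x^*$ for which $z(x)/r\to p$, where $r=|z(x)|$ and $|p|=1$. In both examples there will be a positively homogeneous function $N$ on $\mathbb C$ such that, locally uniformly in $s$,
$$\frac{V(x+rsd)-V(x)+r^2s^2/\tau}{r}\longrightarrow N(p+sw\cos\psi)-N(p).\tag{4.3}$$

*Part 1: the function.* For a small $\eta\in(0,\frac1{24})$, define
$$N_\zeta(z)=|z|-\eta\frac{\operatorname{Re}(\zeta z^3)}{|z|^2},\qquad\zeta(x)=\frac{2(x_1^2-x_2^2+ix_2)}{1+x_1^2+x_2^2},\qquad V(x)=N_{\zeta(x)}(z(x)),$$
with $N_\zeta(0)=0$. We have $|\zeta|\le3$. On $\Gamma$, $\zeta=\cos2\theta+i\sin\theta$ never vanishes.

The function $g(\vartheta)=N_\zeta(e^{i\vartheta})$ satisfies $g+g''\ge1-24\eta>0$, so $N_\zeta$ is convex. Hence
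$$V(x)=\max_{|q|=1}\langle\nabla N_{\zeta(x)}(q),z(x)\rangle$$
is a maximum of smooth functions whose Hessians are uniformly bounded on bounded sets. For small $\tau$, Lemma 3.1 gives uniqueness and locality of the steps.

In the coordinates $(\theta,z)$ near $\Gamma$, the derivative of $V$ under scaling of $z$ is $V+O(|z|^2)$. So there are no stationary points near $\Gamma$ other than those on it. Finally, (4.3) holds with $N=N_\zeta$, where from now on $\zeta=\zeta(x^*)$.

*The limiting step.* The quotient $(N(p+sw)^2-N(p)^2)/s$ equals $s+2\operatorname{Re}(\bar pw)$ when $\eta=0$. Its zero is then $s_0=-2\operatorname{Re}(\bar pw)$, and $q=p+s_0w=-\bar pw^2$ lies on the unit circle. The quotient is smooth near $(s,\eta)=(s_0,0)$, including when $s_0=0$. By the implicit function theorem it has a zero
$$s(\phi)=-2\operatorname{Re}(\bar pw)+2\eta\operatorname{Re}\big[\zeta(\bar p^2w^5-w^3+p^2w)\big]+O(\eta^2),\tag{4.4}$$
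uniformly in $p,w,\zeta$. Here we used $(q^3-p^3)/s_0=w(q^2+qp+p^2)$.

Suppose that $w$ is not tangent to the level curve of $N$ at $p$. Then $s(\phi)\ne0$, and the convex function $s\mapsto N(p+sw)-N(p)$ changes sign at $s(\phi)$. By (4.3) and uniqueness of the step,
$$\Delta(x,d)/r\to s(\phi)(\tan\psi\;u+v_\phi)$$
for almost every $d$. By (4.1), the convergence also holds in $L^1$.

*The drift.* Let $f(d)=d_1d_3^2(d_2+d_3)$, which has mean zero under $\sigma$. Let $\ell$ be the linear function with $\ell(u)=1$ and $\ell(v_\phi)=a_1\cos\phi+a_2\sin\phi$. Then $\mathbb E\,\ell(\Delta)/r\to\frac1{4\pi}\int_0^{2\pi}s(\phi)m(\phi)\,d\phi$, where
$$\begin{aligned}m(\phi)&=\int_{-\pi/2}^{\pi/2}(1+\varepsilon f(d))\big(\sin\psi+\ell(v_\phi)\cos\psi\big)\,d\psi\\&=\frac{4\varepsilon}{15}\langle\nabla f(v_\phi),u\rangle+(2+O(\varepsilon))\,\ell(v_\phi).\end{aligned}$$
To obtain the last line, note that $f$ has degree at most two in the direction $u$, and that $\int_{-\pi/2}^{\pi/2}\sin^2\psi\cos^3\psi\,d\psi=4/15$. Directly,
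$$\langle\nabla f(v_\phi),u\rangle=\cos2\theta\,\sin^2\phi\cos\phi-\sin\theta\,\sin^3\phi .$$
This equals $-\frac14\operatorname{Re}(\zeta w^3)$ plus a linear combination of $\cos\phi$ and $\sin\phi$.

Choose $a_1,a_2$ so that $m$ is orthogonal to $\cos\phi$ and $\sin\phi$. This is a linear system with matrix $2\pi I+O(\varepsilon)$. Its solution is $O(\varepsilon)$ and does not depend on $p$. With this choice,
$$m(\phi)=-\frac\varepsilon{15}\operatorname{Re}(\zeta w^3)+O(\varepsilon^2),$$
and the first term of (4.4) contributes exactly zero to the integral. Thus
$$\int_0^{2\pi}s(\phi)m(\phi)\,d\phi=\eta\varepsilon\Big(\frac{2\pi}{15}|\zeta|^2+O(\eta+\varepsilon)\Big),$$
uniformly in $p$ and $\theta$. For a fixed small $\eta$ and all small $\varepsilon>0$, this is bounded below by a positive constant. Lemma 4.1 applies.

*Part 2.* Identify $\mathbb C$ with $\mathbb R^2$, and take
$$N(z)=\min\{2|z_1|+|z_2|,\ |z_1|+2|z_2|\},\qquad V=N\circ z,\qquad\tau=\tfrac12 .$$
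The standing assumptions and (4.3) hold. Along any line, $V(x+td)+t^2/\tau$ consists of finitely many strictly convex quadratic pieces, so (1.2) has finitely many solutions.

Let $t_+$ and $t_-$ be the largest and smallest nonzero solutions, both taken to be $0$ if there are none. Let $u(x)$ be the unit vector along $(-x_2,x_1,0)$. Select $t_+$ if $\langle u(x),d\rangle>0$, and $t_-$ otherwise. Reflection in the plane $u(x)^\perp$ fixes $x$ and preserves $V$ and $\sigma$. Therefore
$$\mathbb E\langle u(x),\Delta\rangle=\tfrac12\,\mathbb E\big[|\langle u(x),d\rangle|\,(t_+-t_-)\big].\tag{4.5}$$

Through every $p\ne0$ there is a line on which $N-N(p)$ changes sign twice away from $p$. To see this, assume by scaling and symmetry that $N(p)=1$ and $p_1\ge p_2\ge0$.

- If $p_1=p_2$, then $N$ initially decreases in both directions $\pm(1,-1)$, and it tends to infinity in both.
- If $p_1>p_2$, take the ray from $p$ through $(0,a)$ with $\frac12<a<1$. Along it, $N-1$ is positive near $p$, negative at $(0,a)$, and positive far away.

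These sign patterns persist for nearby directions. By (4.3), $\liminf(t_+-t_-)/r>0$ on an open set of $d$. Fatou's lemma and (4.5) give $\liminf\mathbb E\langle u(x),\Delta\rangle/r>0$. Since $u(x)\to u$ and $\mathbb E\|\Delta\|\le Cr$, condition (4.2) holds with $\ell=\langle u,\cdot\rangle$. ∎

Both examples satisfy all hypotheses of the main theorem of [23], and both have the KL property, being semialgebraic [6]. In the first, setting $\varepsilon=0$ restores almost sure convergence by Theorem 3.9.

## 5 Conclusion

With local steps and uniform or normalised Gaussian directions, randomised Itoh–Abe methods converge almost surely to one Clarke stationary point of any tame function, at a polynomial rate, even when their path has infinite length. Full support of the direction distribution determines where the iterates can accumulate, but it does not make them converge.

Our proof uses polynomial boundedness of the o-minimal structure and independence of consecutive directions, and it gives no explicit value of $\gamma$. It leaves open the case of general o-minimal structures, as well as the deterministic and rotated variants of [23].
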